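\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\MPR}{\mathrm{MPR}}
\newcommand{\fin}[1]{f_{\mathrm{in}}^{(#1)}(i)}
\newcommand{\fout}[1]{f_{\mathrm{out}}^{(#1)}(i)}

\begin{document}

\title{On the First-Order Reward Expressions for\\ Block Propagation in Bitcoin: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Bitcoin pays miners only for blocks that stay in the main chain, so propagation delays shift rewards from some miners to others.
Maeda, Sakurai, Nakai, and Shudo determined this shift to first order under the first-seen, random, and last-generated tie-breaking rules.
Their model has honest miners, fixed hashrates and delays, and at most two blocks per round.
For the first-seen rule, they also assume a triangle inequality on the delays.
Their derivation expands the stationary distribution of a Markov chain and combines it with fork-winning probabilities.
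This paper proves the same three expressions, under the same assumptions, without computing either quantity.
We fix one block and measure the set of times at which a rival block would defeat it.
Under the first-seen rule this set is a single interval, whose length is the slack in the triangle inequality.
Bayes' rule turns the lengths into rewards.
The proof bounds the error by $8\varepsilon^2$, where $\varepsilon\le 1/2$ is the largest delay divided by the expected block interval.
It also gives the first-order correction needed when the triangle inequality fails.
\end{abstract}

\begin{IEEEkeywords}
Bitcoin, block propagation, mining fairness, stale blocks, tie-breaking rules
\end{IEEEkeywords}

\section{Introduction}

Bitcoin~\cite{bitcoin} is maintained by independent miners who are paid for the blocks they add to the blockchain.
If communication were instantaneous, each miner's share of the rewards would equal its share of the hashrate.
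In a real network, delays cause forks, and the resulting losses fall unevenly.
How they fall determines whether a miner gains by sending, receiving, or relaying blocks quickly.

Maeda et al.~\cite{maeda} answered this question to first order in the delays.
Their main result consists of three reward expressions, one for each of three tie-breaking rules, and their conclusions about incentives follow from these expressions.
Their derivation works round by round.
The miner that starts a round is not distributed according to hashrate, so they first expand the stationary distribution of a Markov chain.
They then add the gains and losses from forks.
Under the first-seen rule, this step involves a three-case conditional probability, an expansion of a ratio of exponentials, and a cancellation between two double sums of positive parts.

In this paper, we work block by block.
The miner of an arbitrary block is distributed exactly according to hashrate, and so are the miners of its neighbors.
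There is therefore no distribution to solve for.
We also place earlier and later rivals on a single time axis, which removes the case analysis.
Write $T_{ij}$ for the delay from miner $i$ to miner $j$, and let $i$ generate a block at time $0$.
A block generated by $j$ at time $t$ conflicts with it when $-T_{ji}<t<T_{ij}$.
It reaches miner $k$ first when $t<T_{ik}-T_{jk}$.
Under the triangle inequality, both happen on an interval of length
\begin{align*}
T_{ji}+T_{ik}-T_{jk}.
\end{align*}
Averaging this length over $j$ and $k$ is the only computation specific to the first-seen rule.

\paragraph*{Contributions}

\begin{itemize}
\item We give a short, self-contained proof of the three reward expressions of~\cite{maeda}, in the same model and under the same assumptions: small delays and, for the first-seen rule, the triangle inequality. The complete proof is Appendix~\ref{app:proof}. It gives an explicit error bound that does not depend on the number of miners or on their hashrates.

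\item We use the same argument to relax two assumptions. We obtain the first-order expression for the first-seen rule without the triangle inequality, a problem left open in~\cite{maeda}. We also show that, for small delays and zero self-delays, dropping the limit of two blocks per round changes only the second-order error.
\end{itemize}

\section{Bitcoin}

Each block names one parent, and an honest miner works to extend a longest chain that it knows.
A miner that has not yet received the newest block may therefore generate a second block at the same height.
Only one of the two can stay in the main chain.
We call main-chain blocks \emph{accepted} and all other blocks \emph{stale}.

A tie-breaking rule tells a miner which of two equally long chains to extend.
Bitcoin's first-seen rule favors the block that arrived earlier.
The random rule~\cite{eyal} tosses a coin, and the last-generated rule~\cite{heilman} favors the block that was generated later.

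\section{Related Work}

The closest work is that of Maeda et al.~\cite{maeda}, to whom the reward expressions and the incentive conditions are due.
They use the round-based model of Sakurai and Shudo~\cite{model}, who had also treated the special case of equal delays~\cite{rgr}.
Both derivations expand the distribution of the miner that starts a round.
A round-based calculation cannot skip this step, since replacing that distribution by the hashrate distribution gives a wrong first-order term~\cite{rgr}.
Our proof avoids the step because it never conditions on the start of a round.
Apart from~\cite{maeda}, we know of no earlier proof of the expressions for general delays.

Several ingredients of our argument have appeared before.
Decker and Wattenhofer~\cite{decker} estimated the overall fork rate from the time that nodes spend unaware of a new block.
Poinsot~\cite{poinsot} studied revenue through per-miner stale rates for a uniform propagation time, considering rivals found before and after a given block.
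We take the same viewpoint.
Xiao et al.~\cite{xiao} evaluated a fork with a given time offset by the hashrate that receives each block first, and used this to estimate revenue in heterogeneous networks.
What we add is the single-interval computation for arbitrary pairwise delays, together with a two-sided bound that turns it into a proof.
Appendix~\ref{app:relax} also uses the standard fact that a block isolated in time brings all miners into agreement~\cite{pass,ren}.

\section{Model}\label{sec:model}

We use the model of~\cite{model,maeda} and describe it one block at a time.
The finite set $V$ consists of honest miners with fixed hashrate shares $\alpha_i>0$ that sum to one.
A block generated by $i$ reaches $j$ after a fixed delay $T_{ij}\ge0$.
Delays need not be symmetric.
All sums below range over $V$.

List the blocks of the steady state as $(b_n)_{n\in\mathbb Z}$ in order of generation.
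The miner $M_n$ of $b_n$ equals $i$ with probability $\alpha_i$.
The gap $G_n$ between $b_n$ and $b_{n+1}$ is exponential with mean $T$.
All these variables are independent.

We say that $b_n$ and $b_{n+1}$ \emph{collide} if $G_n<T_{M_nM_{n+1}}$.
A collision is a \emph{fork} unless $b_n$ is already the second block of a fork.
This is well defined because, almost surely, non-colliding pairs occur arbitrarily far in the past.
The blocks thus split into \emph{rounds}, each consisting of a single block or of the two blocks of a fork.

The winner of a collision is chosen by the next miner, $k=M_{n+2}$, as follows.
\begin{itemize}
\item \emph{First-seen rule:} $k$ chooses the block that reaches it first.
\item \emph{Random rule:} if exactly one of the blocks is its own, $k$ chooses that block. Otherwise it tosses an independent fair coin.
\item \emph{Last-generated rule:} $k$ chooses the earlier block if that block is its own, and the later block otherwise.
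\end{itemize}
The loser of a fork is stale, and every other block is accepted.
All accepted blocks earn the same reward.
The reward proportion and the mining profit rate of miner $i$ are
\begin{align}
r_i&=\Pr[M_0=i\mid b_0\text{ is accepted}],\label{eq:ri}\\
\MPR(i)&=\frac{r_i-\alpha_i}{\alpha_i}.
\end{align}
By the ergodic theorem, $r_i$ is almost surely the long-run fraction of accepted blocks that belong to $i$.
This is the quantity that~\cite{model,maeda} compute by round-based equations.
Our proof does not use those equations, but Appendix~\ref{app:agree} checks the agreement directly.

\section{Analytical Expressions for Mining Fairness}\label{sec:expressions}

This section states the assumptions, the main result, and two extensions.
The proofs are in the appendices.

\subsection{Assumptions}

\paragraph*{Cond.~A: Small delays}
We assume that
\begin{align}
\varepsilon:=\max_{i,j}\frac{T_{ij}}{T}\le\frac12 .
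\end{align}
This includes the regime $\varepsilon\ll1$ of~\cite{maeda}.

\paragraph*{Cond.~B: Triangle inequality}
For the first-seen rule only, we assume that
\begin{align}
T_{ik}\le T_{ij}+T_{jk}\qquad\text{for all }i,j,k\in V.
\end{align}

\subsection{Analytical Expressions}

Following~\cite{maeda}, put
\begin{gather*}
\fin{m}=\sum_j\alpha_j^mT_{ji},\qquad
\fout{m}=\sum_j\alpha_j^mT_{ij},\\
\bar f=\sum_{j,k}\alpha_j\alpha_kT_{jk}.
\end{gather*}

The main result is as follows.
Under Cond.~A, for every miner $i$, the value $\MPR(i)$ differs by at most $8\varepsilon^2$ from
\begin{align}
\frac1T\bigl(2\bar f-\fin1-\fout1\bigr)
\tag{FS}\label{eq:FS}
\end{align}
under the first-seen rule with Cond.~B, from
\begin{align}
\frac1T\Bigl\{\bar f&-\frac{1-\alpha_i}{2}\bigl(\fin1+\fout1\bigr)\nonumber\\
&-\frac12\bigl(\fin2+\fout2\bigr)\Bigr\}
\tag{RD}\label{eq:RD}
\end{align}
under the random rule, and from
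\begin{align}
\frac1T\bigl\{\bar f-(1-\alpha_i)\fout1-\fin2\bigr\}
\tag{LG}\label{eq:LG}
\end{align}
under the last-generated rule.
These are the expressions of~\cite{maeda}, where the error is given as $O(\varepsilon^2)$.
Appendix~\ref{app:proof} proves all three.

\subsection{Relaxing the Assumptions}\label{sec:relax}

\paragraph*{Without Cond.~B}
Measure the violations of the triangle inequality by
\begin{align*}
v_{ijk}=\max\{T_{ik}-T_{ij}-T_{jk},\,0\}.
\end{align*}
Under Cond.~A alone, the first-seen result holds with the same error bound once we add
\begin{align}
\frac1T\sum_{j,k}\alpha_j\alpha_k\,(v_{ijk}-v_{jik})
\label{eq:correction}
\end{align}
to \eqref{eq:FS}.
This term can be of first order.
For example, with three miners whose only nonzero delay is $T_{13}$, it equals $\alpha_2\alpha_3\varepsilon$ for miner~$1$.

\paragraph*{Without the limit of two blocks per round}
Suppose that $T_{ii}=0$ for all $i$ and that $\varepsilon\le1/10$.
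Let the miners generate $b_1,b_2,\dots$ by running the longest-chain protocol from a common genesis block.
A miner can use a block once that block and its ancestors have arrived.
A tie between exactly two chains is broken by applying the given rule to their tips, and larger ties are broken arbitrarily.
Then, almost surely, every limit point of the realized mining profit rate of $i$ is within $O(\varepsilon^2)$ of $\MPR(i)$, with an absolute implied constant.
Hence the same first-order expressions apply.

Appendix~\ref{app:relax} proves both statements.

\section{Incentives for Block Propagation}

We recall how the incentive conditions of~\cite{maeda} follow.
The expressions \eqref{eq:FS}, \eqref{eq:RD}, and \eqref{eq:LG} are linear in the delays, so it suffices to read off their coefficients.
We omit the common factor $1/T$ and take $j,k\ne i$.
All statements here concern the first-order expressions, with Cond.~B in force for the first-seen rule.

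\paragraph*{Relay delay}
The coefficient of $T_{jk}$ is $2\alpha_j\alpha_k$ in \eqref{eq:FS} and $\alpha_j\alpha_k$ in \eqref{eq:RD} and \eqref{eq:LG}.
Miner $i$ therefore loses by shortening this delay.
Our proof explains the factor of two.
Under every rule, a smaller $T_{jk}$ lowers the stale rate of the network as a whole.
Under the first-seen rule, it also lengthens the interval on which $j$ defeats $i$.

\paragraph*{Inbound delay}
The coefficients of $T_{ji}$ in the three expressions are $\alpha_j(2\alpha_i-1)$, $\alpha_j(3\alpha_i-1-\alpha_j)/2$, and $\alpha_j(\alpha_i-\alpha_j)$.
Receiving from $j$ sooner helps $i$ exactly when $\alpha_i<1/2$, $\alpha_i<(1+\alpha_j)/3$, and $\alpha_i<\alpha_j$, respectively.

\paragraph*{Outbound delay}
In \eqref{eq:FS} and \eqref{eq:RD}, the delay $T_{ij}$ has the same coefficient as $T_{ji}$, and so the same threshold.
In \eqref{eq:LG}, its coefficient is $\alpha_j(2\alpha_i-1)$, so sending sooner helps exactly when $\alpha_i<1/2$.

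\section{Limitations}

As in~\cite{maeda}, hashrates and delays are fixed, block rewards are equal, and a pool counts as one miner.
Strategies such as selfish mining lie outside the model.
Our error bound is additive, so it does not determine the sign of a profit rate whose first-order term is smaller than $8\varepsilon^2$ in absolute value.
We have not tried to optimize the constant.

\section{Conclusion}

To first order in the delays, an honest miner's profit rate is the stale rate of the network minus its own stale rate.
Its own stale rate is the average length of the time window in which a rival defeats its block, divided by the block interval.
These two facts give all three reward expressions of Maeda et al.
They also show that the triangle inequality serves only to keep one threshold inside one interval.

\begin{thebibliography}{99}

\bibitem{bitcoin}
S.~Nakamoto, ``Bitcoin: A peer-to-peer electronic cash system,'' 2008.

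\bibitem{maeda}
F.~Maeda, A.~Sakurai, T.~Nakai, and K.~Shudo, ``On the incentive compatibility of block propagation in Bitcoin,'' arXiv:2606.06860, 2026.

\bibitem{eyal}
I.~Eyal and E.~G. Sirer, ``Majority is not enough: Bitcoin mining is vulnerable,'' in \emph{Financial Cryptography and Data Security}, 2014.

\bibitem{heilman}
E.~Heilman, ``One weird trick to stop selfish miners: Fresh bitcoins, a solution for the honest miner,'' in \emph{Financial Cryptography and Data Security Workshops}, 2014.

\bibitem{model}
A.~Sakurai and K.~Shudo, ``Model-based analysis of mining fairness in a blockchain,'' arXiv:2406.00595.

\bibitem{rgr}
A.~Sakurai and K.~Shudo, ``The rich get richer in Bitcoin mining induced by blockchain forks,'' arXiv:2506.13360, 2025.

\bibitem{decker}
C.~Decker and R.~Wattenhofer, ``Information propagation in the Bitcoin network,'' in \emph{IEEE International Conference on Peer-to-Peer Computing}, 2013.

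\bibitem{poinsot}
A.~Poinsot, ``Propagation delay and mining centralization: Modeling stale rates,'' Delving Bitcoin, topic 2110, Nov.~2025.

\bibitem{xiao}
Y.~Xiao, N.~Zhang, W.~Lou, and Y.~T. Hou, ``Modeling the impact of network connectivity on consensus security of proof-of-work blockchain,'' in \emph{IEEE INFOCOM}, 2020, arXiv:2002.08912.

\bibitem{pass}
R.~Pass, L.~Seeman, and A.~Shelat, ``Analysis of the blockchain protocol in asynchronous networks,'' in \emph{EUROCRYPT}, 2017.

\bibitem{ren}
L.~Ren, ``Analysis of Nakamoto consensus,'' Cryptology ePrint Archive, Report 2019/943, 2019.

\end{thebibliography}

\appendices

\section{Derivation of the Analytical Reward Expressions}\label{app:proof}

\subsection{Rewards from Stale Rates}

Let $\sigma_i=\Pr[b_0\text{ is stale}\mid M_0=i]$ and $\bar\sigma=\sum_j\alpha_j\sigma_j$.
Bayes' rule applied to \eqref{eq:ri} gives $r_i=\alpha_i(1-\sigma_i)/(1-\bar\sigma)$, that is,
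\begin{align}
\MPR(i)=\frac{\bar\sigma-\sigma_i}{1-\bar\sigma}.
\label{eq:bayes}
\end{align}

\subsection{Stale Rates from Interval Lengths}

Condition on $M_0=i$ and place $b_0$ at time $0$.
Consider a neighbor generated by miner $j$ at time $t$.
It is $b_{-1}$ if $t<0$ and $b_1$ if $t>0$, and it collides with $b_0$ exactly when
\begin{align}
-T_{ji}<t<T_{ij}.
\label{eq:window}
\end{align}
The miner that chooses the winner is $k$ with probability $\alpha_k$, independently of $j$ and $t$.
Let $\lambda_{ij}(t)$ be the probability that $b_0$ loses this collision, and put
\begin{align*}
L_{ij}=\int_{-T_{ji}}^{T_{ij}}\lambda_{ij}(t)\,dt,
\qquad
\ell_i=\frac1T\sum_j\alpha_jL_{ij}\le2\varepsilon .
\end{align*}
We claim that
\begin{align}
e^{-2\varepsilon}\ell_i\le\sigma_i\le\ell_i .
\label{eq:sandwich}
\end{align}

On each side of $b_0$, the pair $(j,t)$ has density $\alpha_je^{-|t|/T}/T$.
On \eqref{eq:window}, the factor $e^{-|t|/T}$ lies between $e^{-\varepsilon}$ and $1$.
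So the expected number of collisions that $b_0$ loses lies between $e^{-\varepsilon}\ell_i$ and $\ell_i$.
Since a block belongs to at most one fork, $\sigma_i$ is the expected number of forks that $b_0$ loses.
Every fork is a collision, which gives the upper bound.
Conversely, a collision is a fork whenever the gap preceding its earlier block exceeds $\varepsilon T$.
That event has probability $e^{-\varepsilon}$ and is independent of the collision and its winner, which gives the lower bound.

Each collision has exactly one loser, so $\lambda_{ij}(t)+\lambda_{ji}(-t)=1$ almost everywhere on \eqref{eq:window}.
Hence $L_{ij}+L_{ji}=T_{ij}+T_{ji}$, and $\sum_i\alpha_i\ell_i=\bar f/T\le\varepsilon$.

By \eqref{eq:sandwich}, every difference $\ell_j-\sigma_j$ lies in $[0,4\varepsilon^2]$.
The numerator of \eqref{eq:bayes} is therefore within $4\varepsilon^2$ of $\bar f/T-\ell_i$.
This numerator has absolute value at most $2\varepsilon$, and $\bar\sigma\le\varepsilon\le1/2$, so dividing by $1-\bar\sigma$ changes it by at most $4\varepsilon^2$.
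Thus
\begin{align}
\Bigl|\MPR(i)-\frac1T\Bigl(\bar f-\sum_j\alpha_jL_{ij}\Bigr)\Bigr|\le8\varepsilon^2 .
\label{eq:main}
\end{align}
It remains to read off $L_{ij}$ for each rule.

\subsection{First-Seen Rule}

Miner $k$ receives $b_0$ at time $T_{ik}$ and the neighbor at time $t+T_{jk}$.
So $b_0$ loses when $t<T_{ik}-T_{jk}$ and wins when $t>T_{ik}-T_{jk}$.
Cond.~B, applied to $(j,i,k)$ and $(i,j,k)$, places this threshold in $[-T_{ji},T_{ij}]$.
The losing times therefore form the interval $(-T_{ji},\,T_{ik}-T_{jk})$, and
\begin{align*}
L_{ij}=\sum_k\alpha_k\,(T_{ji}+T_{ik}-T_{jk}).
\end{align*}
Hence $\sum_j\alpha_jL_{ij}=\fin1+\fout1-\bar f$, and \eqref{eq:main} gives \eqref{eq:FS}.

\subsection{Random Rule}

For $j\ne i$, the block $b_0$ loses with probability $\alpha_j+(1-\alpha_i-\alpha_j)/2$, whatever the value of $t$.
For $j=i$, the same formula gives the correct value $1/2$.
Hence
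\begin{align*}
L_{ij}=\frac{1-\alpha_i+\alpha_j}{2}\,(T_{ji}+T_{ij}),
\end{align*}
and \eqref{eq:main} gives \eqref{eq:RD}.

\subsection{Last-Generated Rule}

For $t<0$, the block $b_0$ loses exactly when $k=j$.
For $t>0$, it loses exactly when $k\ne i$.
Hence
\begin{align*}
L_{ij}=\alpha_jT_{ji}+(1-\alpha_i)T_{ij},
\end{align*}
and \eqref{eq:main} gives \eqref{eq:LG}.
This completes the proof of the main result.\hfill$\blacksquare$

\section{Agreement with the Round-Based Equations}\label{app:agree}

This appendix is for readers who wish to compare Section~\ref{sec:model} with the equations in~\cite{model,maeda}.
Suppose that $i$ starts a round and $j$ generates the next block after a gap $G$.
A fork occurs with probability $F_{ij}=1-e^{-T_{ij}/T}$.
Given a fork, the block of $i$ wins with probability
\begin{align*}
W_{ij}=\sum_k\alpha_k\Pr[T_{ik}<G+T_{jk}\mid G<T_{ij}]
\end{align*}
under the first-seen rule.
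The other two rules give $W_{ij}=\alpha_i+(1-\alpha_i-\alpha_j)/2$ and $W_{ij}=\alpha_i$.
These are the parameters of~\cite{model,maeda}, where the conditional probability above is written $p_{i,j,k}$.

Let $a_i$ be the probability that $M_0=i$ and $b_0$ starts a round.
A block starts a round unless it is the second block of a fork, so $a_i=\alpha_i(1-\sum_ja_jF_{ji})$.
Summing over $i$ gives $1=\sum_ja_j(1+\sum_k\alpha_kF_{jk})$.
Substituting this for the $1$ in the previous equation yields
\begin{align*}
a_i=\sum_ja_j\,\alpha_i\Bigl(1-F_{ji}+\sum_k\alpha_kF_{jk}\Bigr).
\end{align*}
Thus $\pi(i)=a_i/\sum_ja_j$ is the stationary distribution of their round-start chain, which is unique because all transition probabilities are positive.

The probability that $M_0=i$ and $b_0$ is accepted equals
\begin{align*}
a_i-a_i\sum_j\alpha_jF_{ij}(1-W_{ij})+\sum_ja_j\alpha_iF_{ji}(1-W_{ji}).
\end{align*}
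The sum of these probabilities over $i$ is $\sum_ia_i$.
So \eqref{eq:ri} is the last display with $\pi$ in place of $a$, which is their formula for $r_i$.

\section{Derivations under the Relaxed Assumptions}\label{app:relax}

\subsection{Without Cond.~B}

The proof of \eqref{eq:main} did not use Cond.~B.
For given $j$ and $k$, the losing times under the first-seen rule are still the part of \eqref{eq:window} below $T_{ik}-T_{jk}$.
The length of this set is $T_{ji}+T_{ik}-T_{jk}$ clipped to the range $[0,T_{ji}+T_{ij}]$, which equals
\begin{align*}
T_{ji}+T_{ik}-T_{jk}+v_{jik}-v_{ijk}.
\end{align*}
Averaging over $j$ and $k$ in \eqref{eq:main} gives the sum of \eqref{eq:FS} and \eqref{eq:correction}.

\subsection{Without the Limit of Two Blocks per Round}

Run the protocol of Section~\ref{sec:relax} and the model with the same miners, gaps, and coins.
Call a gap \emph{long} if it exceeds $\varepsilon T$, and \emph{short} otherwise.
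In the protocol, the miner of a block that follows a long gap knows all earlier blocks, so its block is higher than all of them.
If the next gap is also long, every later miner knows this block, and by induction every later block descends from it.
Almost surely there are infinitely many such isolated blocks, and the main chain consists of them and their ancestors.

Let $n\ge3$, and suppose that at most one of $G_{n-2},\dots,G_{n+2}$ is short.
We show that $b_n$ has the same fate in both systems.
If $G_{n-1}$ and $G_n$ are long, it is accepted in both.
Otherwise it belongs to a pair $b_m,b_{m+1}$ for which $G_{m-1}$, $G_{m+1}$, and $G_{m+2}$ are long.
In particular, $b_{m+2}$ is isolated.
If the pair does not collide, then $b_m,b_{m+1},b_{m+2}$ form a chain, and both systems accept both blocks of the pair.
If the pair collides, it is a fork in the model.
In the protocol, its two blocks are then the only highest tips, and $b_{m+2}$ extends the one that wins in the model.

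Each gap is short with probability at most $\varepsilon$.
So two or more of the five gaps are short with probability at most $10\varepsilon^2$, independently of $M_n$.
By the ergodic theorem, almost surely every limit point of the stale fraction of each miner $i$ is within $10\varepsilon^2$ of $\sigma_i$.
Along any subsequence on which all these fractions converge, the realized profit rate converges to \eqref{eq:bayes} evaluated at their limits.
The denominator there is at least $1-\varepsilon-10\varepsilon^2\ge4/5$, so the result differs from $\MPR(i)$ by $O(\varepsilon^2)$.

\end{document}
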